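\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Xs}{\mathcal{X}^{\star}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{The Optimal Last-Iterate Rate of Byzantine Federated Learning with Any Honest Majority}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider federated stochastic optimization with $N$ agents, up to $f$ of which are Byzantine, under $2f$-redundancy. The honest costs are $L$-smooth, and their average is $\mu$-strongly convex or satisfies the Polyak-\L ojasiewicz (P\L) condition. Dutta and Doan obtained exact convergence at rate $\mathcal O(1/K)$, where $K$ is the number of samples per agent, provided that $f/(N-f)\le\mu/(3L)$. We remove this restriction and determine the optimal last-iterate rate for every $f<N/2$. For any $C>2$ and $f\ge1$, our method has squared error at most $Cf\sigma^2\log\log K/(\mu^2(N-f)^2K)$ with probability tending to one, against every attack. Here $\sigma^2$ bounds the gradient variance, and only $\mathcal O(\log K)$ communication rounds are used. If $f/(N-f)\ge\mu/L$, no algorithm has this guarantee with $C<1/2$, and no algorithm has any rate in mean square. If $f/(N-f)<\mu/L$, the mean-square rate $\mathcal O(1/K)$ is attainable.
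\end{abstract}

\section{Introduction}
In federated optimization, $N$ agents exchange messages with a server in order to minimize the sum of their costs $q^i:\mathbb R^d\to\mathbb R$. Each agent knows its own cost only through sampled gradients. We count time in \emph{ticks}, one tick being the time needed to draw one sample. Thus $k$ rounds of $\mathcal T$ local steps last $K=k\mathcal T$ ticks. The server's output at tick $K$ is denoted by $\hat x_K$.

A fixed but unknown set of at most $f<N/2$ agents is Byzantine. These agents know the problem and every sample drawn so far, and they may send anything. An \emph{attack} is a possibly randomized rule for choosing their messages.

\textbf{Exact fault-tolerance problem}: Write $\Hc$ for the set of honest agents, and $q_{\Ac}=|\Ac|^{-1}\sum_{i\in\Ac}q^i$ for $\Ac\subseteq\Hc$. The output should converge to the set
\[
\Xs=\arg\min_{x\in\mathbb R^d}q_{\Hc}(x),
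\]
which we assume to be nonempty. Gupta and Vaidya \cite{GV} identified the condition under which this is possible.

\begin{definition}[$2f$-\textbf{redundancy}]
The honest costs are $2f$-redundant if $\arg\min q_{\Ac}=\Xs$ for every $\Ac\subseteq\Hc$ with $|\Ac|\ge N-2f$.
\end{definition}

Put $n=N-f$. Dutta and Doan \cite[Theorems 1 and 2]{DD} give a two-time-scale local stochastic gradient descent (SGD) method with expected error $\mathcal O(1/K)$ in the strongly convex and P\L\ cases. Besides $2f$-redundancy, they require $f/n\le\mu/(3L)$. For $L/\mu=100$, this excludes even one faulty agent among $300$. We ask what rate is possible under redundancy alone.

\noindent\textbf{Main contribution.} We answer this question for all $f<N/2$, with the same assumptions on costs and noise as \cite{DD}. The answer changes at $f/n=\mu/L$. At and above this threshold, the optimal squared error of the last iterate, in probability, is
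\begin{equation}\label{eq:rate}
\frac{f\sigma^2}{\mu^2n^2}\cdot\frac{\log\log K}{K}
\end{equation}
times a constant between $1/2$ and $2$. Theorem \ref{thm:upper} proves the upper bound for every honest majority, allowing non-convex local costs and non-isolated minimizers. Theorem \ref{thm:lower} proves the lower bound for all algorithms. It also shows that no mean-square rate exists in this range, so the change in the mode of convergence is forced. These two theorems are our main results. Theorem \ref{thm:few} completes them with a short proof that the mean-square rate $\mathcal O(1/K)$ holds throughout $f/n<\mu/L$.

\subsection{Related work}
The condition $f/n\le\mu/(3L)$ comes from the analysis of comparative elimination in \cite{GDV}, where convergence is exact for noiseless gradients and approximate for noisy ones. The P\L\ case of that filter is studied in \cite{DDR}. Yu and Kar \cite{YK} prove almost sure convergence under gradient attacks, again for a faulty fraction limited by the condition number.

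A second line of work assumes $(G,B)$-dissimilarity of the honest gradients. Allouah et al.\ \cite{AGGPR} show that the faulty fraction must then be below $1/(2+B^2)$, and accelerated methods are studied in \cite{GDH}. Ruan, Wang and Liu \cite{RWL} obtain, under the P\L\ condition, an $\mathcal O(1/K)$ term plus a floor that vanishes when $G=0$. They need the product of $B^2$ and the robustness coefficient of the aggregator to be small, which redundancy does not imply. Matching bounds at a fixed horizon, up to logarithms, are known for identical costs \cite{AAL} and for aggregator-based methods with bounded dissimilarity \cite{SPYWL}. None of these results gives a rate under redundancy alone.

Several of our ingredients have precedents. Searching over subsets of agents appears in \cite{GV}, where the server receives entire cost functions, and our test \eqref{eq:T3} is a sampled version of the criterion used there. Mishra et al.\ \cite{MSKDT} combine subset search with residual tests in secure Kalman filtering. Cycling through candidates until one stops failing is an idea from switching control \cite{FB}. We also use growing batches \cite{FS}, Page's cumulative sum \cite{Page}, and norm clipping \cite{GVreg}. Our local estimator shrinks large samples in the spirit of \cite{Catoni,LV}, and its analysis starts from an inequality of Delyon \cite{Delyon}. The lower bound uses the truncated second-moment method of signal detection \cite{IS}. Its iterated logarithm resembles the cost of adaptive testing \cite{Spokoiny}.

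\section{Resilient SGD with Replays}
The method uses $N,f,\mu,L,\sigma$, a starting point $x_{\rm init}$, and a parameter $\varepsilon\in(0,1/4]$. Define
\[
\eta=\frac{\varepsilon}{L},\quad a=1+\mu\eta,\quad \beta=1-\mu\eta,\quad \gamma=a\beta<1,\quad
s^2=\frac{1+\varepsilon}{1-\varepsilon}\sigma^2,\quad c=\frac{2(1+\varepsilon)^3}{(1-\varepsilon)^2}\sigma^2 .
\]

\emph{Local estimate with batch size $b$ at a point $x$.} The agent averages $\lceil\varepsilon b\rceil$ gradient samples to get $\bar X$. It draws $b$ more samples $X_t$ and sets $Y_t=X_t-\bar X$. For integers $h\ge0$, let
\[
w_t(h)=\Big(1+\frac{h\|Y_t\|^2}{bs^2}\Big)^{-1},\qquad Q(h)=\sum_{t=1}^b w_t(h)\|Y_t\|^2 .
\]
Let $\hat h$ be the least $h$ with $Q(h)\le bs^2$. It exists because $Q(b)\le bs^2$. The estimate is $\bar X+b^{-1}\sum_tw_t(\hat h)Y_t$.

A \emph{committee} is a set of at least $n$ agents. Let $\Sc_1,\Sc_2,\dots$ list all committees cyclically, so that $\Hc$ occurs infinitely often. In \emph{step $j$} of a committee $\Sc$, each $i\in\Sc$ reports its local estimate $g^i_j$ at $x_j$ with batch size $b_j=\lceil a^j\rceil$, and the server sets
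\begin{equation}\label{eq:step}
g_j=\frac1{|\Sc|}\sum_{i\in\Sc}g^i_j,\qquad x_{j+1}=x_j-\eta g_j .
\end{equation}
Samples are never reused, and a missing message is read as zero.

\medskip
\noindent\textbf{Algorithm 1 (Resilient SGD with Replays).} In epoch $m=1,2,\dots$, set $\Sc=\Sc_m$, $x_1=x_{\rm init}$ and $U_0=C_0=0$. For $j=1,2,\dots$ perform the following iteration, during which the output is $x_j$.
\begin{enumerate}
\item \emph{Descent.} Perform step $j$ of $\Sc$.
\item \emph{Replay, if $j=2l$.} Each $i\in\Sc$ reports the plain mean $y^i_l$ of $\lceil a^{3l/2}\rceil$ samples at the earlier point $x_l$. The server computes
\begin{gather*}
r^i_l=g^i_l-y^i_l,\qquad r_l=\frac1{|\Sc|}\sum_{i\in\Sc}r^i_l,\qquad E_l=a^l\sum_{i\in\Sc}\|r^i_l\|^2,\\
U_l=\beta U_{l-1}+(1-\varepsilon)\|g_l\|^2-\|r_l\|^2,\qquad C_l=\max\{0,\ C_{l-1}+E_l-m\},
\end{gather*}
and tests whether
\begin{equation}\label{eq:T12}
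U_l\le ma^{-l}\qquad\text{and}\qquad C_l\le c\log l .
\end{equation}
\item \emph{Challenge, if $j=p^2$.} In a separate run from $x_{\rm init}$, the committee $\Sc_p$ performs steps $1,\dots,p$ and reaches a point $z_p$. Let $v=z_p-x_j$. Each $i\in\Sc$ samples one gradient $X_t$ at each point $x_j+tp^{-4}v$, $1\le t\le p^4$, and reports $D^i=p^{-4}\sum_t\langle X_t,v\rangle$. The server tests whether
\begin{equation}\label{eq:T3}
\text{the mean of the $N-2f$ smallest $D^i$}\ \ge\ -\frac mp\,(1+\|v\|^2).
\end{equation}
\item If a test failed, start the next epoch.
\end{enumerate}

The first test in \eqref{eq:T12} requires the motion of the iterate to be explained by the noise that the replays reveal. The second limits how much noise the committee may display. Together they force convergence to some point at a prescribed speed, and \eqref{eq:T3} ensures that this point is a minimizer. The final committee may contain faulty agents. At any given time, however, its honest members are unlikely to display much noise. The allowance of the second test is then spent by at most $f$ agents, which produces the factor $f/n^2$ in \eqref{eq:rate}.

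\section{Technical Assumptions and Preliminaries}
Throughout, we assume $2f$-redundancy and the following conditions, with $\sigma>0$ and $0<\mu\le L$.

\begin{assumption}
At tick $t$, an honest agent $i$ can evaluate $\nabla q^i(x;\Delta^i_t)$ at a point $x$ of its choice. The variables $\Delta^i_t$ are independent across agents, independent of the past, and identically distributed in $t$. For every $x$, the sample has mean $\nabla q^i(x)$ and mean squared error at most $\sigma^2$.
\end{assumption}

\begin{assumption}
For $i\in\Hc$, the gradient $\nabla q^i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:PL}
The gap $V=q_{\Hc}-\min q_{\Hc}$ satisfies $\|\nabla q_{\Hc}(x)\|^2\ge2\mu V(x)\ge\mu^2\dist(x,\Xs)^2$ for all $x$.
\end{assumption}

The first inequality in Assumption \ref{as:PL} is the P\L\ condition. It implies the second, and it follows from $\mu$-strong convexity of $q_{\Hc}$ \cite{KNS}. By smoothness, for every vector $g$ and step size $\alpha>0$,
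\begin{equation}\label{eq:descent}
V(x-\alpha g)\le V(x)-\frac\alpha2\|\nabla q_{\Hc}(x)\|^2+\frac\alpha2\|g-\nabla q_{\Hc}(x)\|^2-\frac\alpha2(1-L\alpha)\|g\|^2 .
\end{equation}
By smoothness and redundancy, every $\Ac\subseteq\Hc$ with $|\Ac|=N-2f$ satisfies
\begin{equation}\label{eq:subset}
0\le q_{\Ac}(x)-\min q_{\Ac}\le\tfrac L2\dist(x,\Xs)^2 .
\end{equation}

Our first lemma says that the local estimate has nearly Gaussian tails, although only a variance bound is assumed. All lemmas are proved in the Appendix.

\begin{lemma}\label{lem:est}
There is a constant $A=A(\varepsilon,d,\sigma)\ge1$ with the following property. Let $e$ be the error of an honest local estimate with batch size $b$ at any point. Then there is an event $G$, determined by the samples used, such that
\[
\Pb(G^c)\le\frac1{\varepsilon^2b},\qquad \E\big[b\|e\|^2\big]\le A,\qquad
\E\exp\Big(\frac{(1+\varepsilon)^2}{c}\,b\|e\|^2\mathbf 1_G\Big)\le A .
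\]
\end{lemma}

\section{Main Results}
We begin with the upper bound under the P\L\ condition, which includes the strongly convex case. We then prove lower bounds for strongly convex problems, and finally treat the range $f/n<\mu/L$.

\subsection{Any honest majority under the P\L\ condition}
The \emph{fault-free run} consists of the descent steps and replays of the committee $\Hc$, started at $x_{\rm init}$ and never stopped. The next lemma shows that it passes the replay tests when the tolerance is large.

\begin{lemma}\label{lem:honest}
The fault-free run converges almost surely to a point of $\Xs$. There is an almost surely finite $m^\star$ such that, for every $m\ge m^\star$, the run satisfies \eqref{eq:T12} for all $l$ and $L\dist(x_j,\Xs)^2\le m/j$ for all $j$.
\end{lemma}

The following lemma is deterministic and holds for arbitrary messages.

\begin{lemma}\label{lem:pass}
Suppose that an epoch never ends. Then its iterates converge to a point $x_\infty$, and as $j\to\infty$,
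\begin{align}
\sum_{l\ge1}\gamma^{|l-j|}E_l&\le c\log j+\mathcal O(1),\label{eq:energy}\\
a^j\|x_j-x_\infty\|^2&\le\frac{a\eta\,R_j}{\mu(1-\varepsilon)(1-2\varepsilon)}+\mathcal O(1),
\qquad R_j:=\sum_{l\ge1}\gamma^{|l-j|}a^l\|r_l\|^2 .\label{eq:motion}
\end{align}
\end{lemma}

Put $\chi=(1+\varepsilon)^6/\big((1-\varepsilon)^3(1-2\varepsilon)\big)$, which tends to $1$ as $\varepsilon\to0$.

\begin{thm}\label{thm:upper}
Let $f<N/2$ and fix any attack. Almost surely, Algorithm 1 has finitely many epochs, uses $\mathcal O(\log K)$ communication rounds in $K$ ticks, and converges to a point $x_\infty\in\Xs$. Moreover, for $K\ge3$,
\begin{equation}\label{eq:main}
\sqrt K\,\|\hat x_K-x_\infty\|\le\frac{\sigma}{\mu n}\sqrt{2\chi f\log\log K}+Z_K,
\end{equation}
where $(Z_K)$ is tight, that is, $\sup_K\Pb(|Z_K|>M)\to0$ as $M\to\infty$. In addition,
\begin{equation}\label{eq:as}
\limsup_{K\to\infty}\frac{K\|\hat x_K-x_\infty\|^2}{\log\log K}\le\frac{2\chi\sigma^2}{\mu^2n}\qquad\text{almost surely.}
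\end{equation}
\end{thm}

\begin{remark}
Let $f\ge1$ and $C>2$, and choose $\varepsilon$ with $2\chi<C$. By \eqref{eq:main}, $\dist(\hat x_K,\Xs)^2$ is at most $C$ times \eqref{eq:rate} with probability tending to one. The leading constant involves neither $L$ nor $d$. Bounds on the cost follow from $V(\hat x_K)\le\frac L2\|\hat x_K-x_\infty\|^2$. The statement is asymptotic. The server may try exponentially many committees, and the law of $Z_K$ depends on the instance and the attack. Unlike the method of \cite{DD}, Algorithm 1 also uses the bound $\sigma$.
\end{remark}

\begin{proof}
\emph{Step 1: there is a last epoch.} In challenge $p$ of any epoch, the report of an honest agent is a noisy Riemann sum of an $L\|v\|^2$-Lipschitz function on $[0,1]$. Hence
\begin{equation}\label{eq:D}
\big|D^i-(q^i(z_p)-q^i(x_{p^2}))-\zeta^i_p\big|\le\frac{L\|v\|^2}{2p^4},\qquad
\E\big[(\zeta^i_p)^2\mid\text{past}\big]\le\frac{\sigma^2\|v\|^2}{p^4},
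\end{equation}
where $\zeta^i_p$ is the sampling error.

Take $m\ge L$ with $\Sc_m=\Hc$. Epoch $m$ begins at a stopping time, if it begins at all, and its sampling schedule is deterministic. Given that it begins, its descent steps and replays are therefore an initial part of a fault-free run. Suppose that $m\ge m^\star$ for this run and that $|\zeta^i_p|\le m\|v\|/p$ for all $i\in\Hc$ in all its challenges. Then \eqref{eq:T12} never fails. By \eqref{eq:subset}, \eqref{eq:D} and Lemma \ref{lem:honest}, the mean of any $N-2f$ of the $D^i$ is at least
\[
-\frac m{2p}-\frac{m\|v\|^2}{2p}-\frac{m\|v\|}{p}\ge-\frac mp(1+\|v\|^2),
\]
so \eqref{eq:T3} never fails either. Chebyshev's inequality now gives
\[
\Pb(\text{epoch $m$ begins and ends})\le\Pb(m^\star>m)+\sum_{p\ge1}\frac{N\sigma^2}{m^2p^2}.
\]
The right side tends to zero along the infinitely many $m$ with $\Sc_m=\Hc$. So there is almost surely a last epoch. By Lemma \ref{lem:pass}, its iterates have a limit $x_\infty$.

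\emph{Step 2: the limit is optimal.} Fix $m$ and work on the event that epoch $m$ is the last. Choose $\Ac\subseteq\Sc_m\cap\Hc$ with $|\Ac|=N-2f$. Consider the indices $p$ with $\Sc_p=\Hc$. Given that challenge $p$ is reached, $z_p$ has the law of iterate $p+1$ of the fault-free run. By Lemma \ref{lem:honest},
\[
\dist(z_p,\Xs)+\|z_p\|^2/p\to0
\]
in probability along these indices, and hence almost surely along a subsequence. By \eqref{eq:D} and the Borel--Cantelli lemma, $|\zeta^i_p|\le\|v\|/p$ for all $i\in\Ac$ and all large $p$.

Along the subsequence, the right side of \eqref{eq:T3} tends to $0$. By \eqref{eq:subset} and \eqref{eq:D}, the mean of $D^i$ over $\Ac$ tends to $\min q_{\Ac}-q_{\Ac}(x_\infty)$. This mean is at least the left side of \eqref{eq:T3}. Thus $x_\infty$ minimizes $q_{\Ac}$, and redundancy gives $x_\infty\in\Xs$.

\emph{Step 3: the rates.} In this step the constants in $\mathcal O(\cdot)$ are almost surely finite and do not depend on $K$. Suppose tick $K$ falls in iteration $j$ of the last epoch. Earlier epochs, replays, challenges and rounding account for $\mathcal O(a^{3j/4})$ ticks, so
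\[
a^{j-1}\le K\le\frac{(1+\varepsilon)a^{j+1}}{\mu\eta}+\mathcal O(a^{3j/4}).
\]
In particular, $\log j\le\log\log K+\mathcal O(1)$. The last epoch has used at most $2j+\sum_{p\le\sqrt j}(p+1)=\mathcal O(\log K)$ rounds.

Since $a^l\|r_l\|^2\le E_l/n$, \eqref{eq:energy} gives $R_j\le(c/n)\log j+\mathcal O(1)$. Combining \eqref{eq:motion} with the bound on $K$ and with $a\le1+\varepsilon$, we obtain
\begin{equation}\label{eq:KR}
K\|\hat x_K-x_\infty\|^2\le\frac{(1+\varepsilon)^3R_j}{\mu^2(1-\varepsilon)(1-2\varepsilon)}+\mathcal O(1)
=\frac{2\chi\sigma^2}{\mu^2c}R_j+\mathcal O(1).
\end{equation}
This proves \eqref{eq:as}.

For \eqref{eq:main}, split $r_l$ into the contribution of the at most $f$ faulty members and that of the honest members. The Cauchy--Schwarz and Minkowski inequalities give
\begin{equation}\label{eq:split}
n\sqrt{R_j}\le\Big(f\sum_l\gamma^{|l-j|}E_l\Big)^{1/2}+\sqrt{NW_{m,j}},\qquad
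W_{m,j}=\sum_l\gamma^{|l-j|}a^l\sum_{i\in\Sc_m\cap\Hc}\|r^i_l\|^2 .
\end{equation}
We define $W_{m,j}$ for every epoch $m$, counting residuals that are never computed as zero. An honest residual is the difference of two estimation errors at the same point. Lemma \ref{lem:est} therefore gives, for all deterministic $m$ and $j$,
\[
\E W_{m,j}\le B:=4N(A+\sigma^2)/(1-\gamma).
\]
On the event that the last epoch is $m$ and begins at tick $K_0$, the index $j$ is a deterministic function $j(K)$ of $K\ge K_0$. Given $\delta>0$, some finite number $P$ of these events cover probability $1-\delta$. Hence, for every $K$, the variable $W_{m,j(K)}$ of the last epoch exceeds $M$ with probability at most $\delta+PB/M$. This family is thus tight. Inserting \eqref{eq:energy} into \eqref{eq:split}, and the result into \eqref{eq:KR}, proves \eqref{eq:main}. The finitely many ticks before the last epoch add only an almost surely finite constant to $Z_K$.
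\end{proof}

\subsection{Lower bounds under strong convexity}
Assume $f/n\ge\mu/L$, so that $\lambda:=\mu n/f\le L$, and take $d=1$. Split the agents into two groups $\mathcal G_+,\mathcal G_-$ of size $f$ and a group $\mathcal M$ of size $N-2f$.

Fix weights with $\rho_1\le L/2$ and $0<\rho_{j+1}\le\rho_j/2$. For $\theta\in[0,1)$, let $I_j(\theta)$ be the closure of the half-open dyadic interval of length $2^{-j}$ containing $\theta$. Writing $\Pi$ for projection, define $\varphi_\theta$ up to a constant by
\[
\varphi_\theta'(x)=\sum_{j\ge1}\rho_j\tanh\big(x-\Pi_{I_j(\theta)}x\big).
\]
This derivative is nondecreasing and $L$-Lipschitz, and it vanishes only at $\theta$.

In the instance $(\theta,\omega)$, where $\omega\in\{+,-\}$, the group $\mathcal G_\omega$ is faulty. The agents of $\mathcal G_{-\omega}$ have cost $\lambda(x-\theta)^2/2$, and those of $\mathcal M$ have cost $\varphi_\theta$. The gradient noise is $\mathcal N(0,\sigma^2)$. Every honest cost is convex and $L$-smooth with unique minimizer $\theta$, so $2f$-redundancy holds. The honest average is $\mu$-strongly convex because $f\lambda/n=\mu$.

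In the \emph{attack with shifts $(u_t)$}, the faulty agents follow the protocol, but their sample at a point $x$ at tick $t$ is $\lambda(x-\theta-\omega u_t)$ plus fresh $\mathcal N(0,\sigma^2)$ noise.

\begin{lemma}\label{lem:two}
Let $0\le K_0<K$ and $D>0$. Let $u_t=0$ for $t\le K_0$ and $u_t=D$ for $K_0<t\le K$. Suppose that, for some $j\ge1$,
\begin{equation}\label{eq:cond}
D\le\frac{2^{-j}}{10},\qquad\frac{f\lambda^2D^2K_0}{\sigma^2}\le\frac1{100},\qquad\frac{8NK\rho_j^2}{\sigma^2}\le\frac1{100}.
\end{equation}
If $\theta$ and $\omega$ are independent and uniform, then every algorithm has $\Pb(|\hat x_K-\theta|\ge D/2)\ge2/5$.
\end{lemma}

\begin{thm}\label{thm:lower}
Let $f<N/2$ and $f/n\ge\mu/L$. Fix any algorithm, possibly randomized and with unlimited communication.
\begin{enumerate}
\item[(a)] For every $C<1/2$, there are an instance of the above form and an attack such that
\[
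\limsup_{K\to\infty}\ \Pb\Big(|\hat x_K-\theta|^2\ge C\,\frac{f\sigma^2}{\mu^2n^2}\cdot\frac{\log\log K}{K}\Big)\ge\frac13 .
\]
\item[(b)] For every positive sequence $\epsilon_K\to0$, there are an instance of the above form and an attack such that $\limsup_K\E|\hat x_K-\theta|^2/\epsilon_K=\infty$.
\end{enumerate}
\end{thm}

\begin{remark}
Neither the instance nor the attack depends on $K$. Part (a) shows that \eqref{eq:main} is optimal within a factor of four in squared error, as $\varepsilon\to0$. This iterated logarithm is caused by the faulty agents. It appears at deterministic times with constant probability, whereas for $f=0$ the sequence $K\dist(\hat x_K,\Xs)^2$ is tight by \eqref{eq:main}. Part (b) shows that the mean-square conclusion of \cite{DD} has no extension to this range.
\end{remark}

\begin{proof}
(a) The faulty group must strike infinitely often without being identified. It does so by hiding each strike in one of many time windows. Fix $\delta\in(0,1)$ with $(1-\delta)/2>C$. For an integer $R\ge2$ and $R<r\le2R$, let $T_r$ be the set of ticks in $((r-1)!,\,r!]$. Define $h>0$ and $D_r>0$ by
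\[
h^2=2(1-\delta)\log R=f\lambda^2D_r^2|T_r|/\sigma^2 .
\]
Choose $r$ uniformly and apply the shift $D_r$ on $T_r$. Regard the shift as part of the noise of the faulty agents. The likelihood ratio of this noise with respect to unshifted noise is
\[
\Lambda=\frac1R\sum_{r=R+1}^{2R}e^{h\xi_r-h^2/2},
\]
where the $\xi_r$ are independent standard normal variables under the unshifted law. Put $\tau=\sqrt{2\log R}$, and let $\Lambda'\le\Lambda$ retain only the terms with $\xi_r\le\tau$. As $R\to\infty$,
\[
\E\Lambda'=\Pb(\xi_r\le\tau-h)\to1,\qquad
\operatorname{Var}\Lambda'\le R^{-1}e^{h\tau-h^2/2}=e^{-(\tau-h)^2/2}\to0 .
\]
Since $\E\Lambda=1$, it follows that $\E|\Lambda-1|\to0$. So the total variation distance between the two noise laws tends to zero.

Choose integers $R^{(j)}$, with $R^{(j+1)}\ge2R^{(j)}$, so large that the following hold for $R=R^{(j)}$. The distance just considered is at most $2^{-j}/20$. The first two conditions of \eqref{eq:cond} hold with $D=D_r$ and $K_0=(r-1)!$, for all $R<r\le2R$. The latter is possible because $D_r\to0$ and $f\lambda^2D_r^2(r-1)!/\sigma^2=h^2/(r-1)\to0$. Then choose the weights $\rho_j$ so that the third condition holds with $K=(2R^{(j)})!$.

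Draw $\theta$, $\omega$ and $r_j\in(R^{(j)},2R^{(j)}]$, $j\ge1$, independently and uniformly. Use the shift $D_{r_j}$ on $T_{r_j}$ for each $j$, and zero elsewhere. Let
\[
\pi_j=\Pb\big(|\hat x_{r_j!}-\theta|\ge D_{r_j}/2\ \big|\ \theta,\omega,r_1,r_2,\dots\big).
\]
Given $(\theta,\omega,r_j)$, deleting the first $j-1$ random shifts changes the law of the noise by at most $1/20$ in total variation. Later shifts do not affect $\hat x_{r_j!}$. By Lemma \ref{lem:two}, $\E\pi_j\ge2/5-1/20>1/3$. Since $\pi_j\le1$, the reverse Fatou lemma gives fixed values of $\theta,\omega,r_1,r_2,\dots$ with $\limsup_j\pi_j\ge1/3$. These define the instance and the attack. Finally, $\log\log(r_j!)\sim\log R^{(j)}$, so for $K=r_j!$,
\[
\frac{D_{r_j}^2}{4}\sim\frac{1-\delta}{2}\cdot\frac{\sigma^2}{f\lambda^2}\cdot\frac{\log\log K}{K}
=\frac{1-\delta}{2}\cdot\frac{f\sigma^2}{\mu^2n^2}\cdot\frac{\log\log K}{K}.
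\]

(b) Choose increasing $K_j$ with $\epsilon_{K_j}\le8^{-j}/j$. Choose $\rho_j$ to satisfy the third condition of \eqref{eq:cond} with $K=K_j$. The attack draws $J$ with $\Pb(J=j)=2^{-j}$ and uses the constant shift $2^{-J}/10$. By Lemma \ref{lem:two} with $K_0=0$ and the reverse Fatou lemma, some fixed $(\theta,\omega)$ satisfies
\[
\Pb\big(|\hat x_{K_j}-\theta|\ge2^{-j}/20\ \big|\ J=j\big)\ge1/3
\]
for infinitely many $j$. For these $j$, $\E|\hat x_{K_j}-\theta|^2\ge8^{-j}/1200\ge j\epsilon_{K_j}/1200$.
\end{proof}

\subsection{Below the threshold}
Let $\kappa=L/\mu$ and suppose that $\delta:=1-\kappa f/n>0$. In this range a variant of norm clipping \cite{GVreg} suffices. Put $p=\lfloor\delta f/2\rfloor+1$ and $\bar a=1+\delta/(8\kappa)$. In iteration $j$ the output is $x_j$, and every agent reports the plain mean $g^i_j$ of $\lceil\bar a^j\rceil$ samples at $x_j$. Let $\tau_j$ be the $(f+p)$-th largest norm among the reports. The server scales each longer report down to length $\tau_j$, adds the $N$ resulting vectors to get $G_j$, and sets $x_{j+1}=x_j-G_j/(NL)$.

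\begin{thm}\label{thm:few}
If $f/n<\mu/L$, then for every attack and every $K\ge1$ this method satisfies
\[
\frac\mu2\,\E\dist(\hat x_K,\Xs)^2\le\E V(\hat x_K)\le\frac{21\kappa}{\delta K}\Big(V(x_1)+\frac{256(f+1)\sigma^2}{\delta^3\mu n}\Big).
\]
\end{thm}

\begin{remark}
The constants are not optimized. Together with Theorem \ref{thm:lower}, this shows that the rate $\mathcal O(1/K)$ can be guaranteed, in mean square or in probability, exactly when $f/n<\mu/L$.
\end{remark}

\begin{proof}
Suppose first that $f\ge1$, and let $i\in\Hc$. Apply redundancy to a set $\Ac\subseteq\Hc\setminus\{i\}$ of size $N-2f$ and to $\Ac\cup\{i\}$. This shows that $\nabla q^i=0$ on $\Xs$. By Assumption \ref{as:PL}, $\|\nabla q^i(x_j)\|\le M:=\kappa\|\nabla q_{\Hc}(x_j)\|$.

Let $e^i=g^i_j-\nabla q^i(x_j)$, let $\bar e$ be its mean over $\Hc$, and let $\nu^2=\sum_{i\in\Hc}\|e^i\|^2$. At least $p$ honest reports have norm at least $\tau_j$, so $\tau_j\le M+\nu/\sqrt p$. At most $F:=f+p-1\le(1+\delta/2)f$ reports are shortened. Using $p\ge\delta f/2$, we get
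\[
\Big\|G_j-\sum_{i\in\Hc}g^i_j\Big\|\le f\tau_j+F(M-\tau_j)_++\sqrt F\,\nu\le FM+\Big(\frac F{\sqrt p}+\sqrt F\Big)\nu\le FM+4\sqrt{f/\delta}\,\nu .
\]
For $f=0$ the left side is zero, so the bound holds in that case too. Since $(1+\delta/2)(1-\delta)\le1-\delta/2$, the vector $g=G_j/|\Hc|$ satisfies
\[
\|g-\nabla q_{\Hc}(x_j)\|\le(1-\delta/2)\|\nabla q_{\Hc}(x_j)\|+\zeta,\qquad \zeta=\|\bar e\|+\frac{4\nu\sqrt{f/\delta}}{|\Hc|}.
\]
By convexity, the square of the right side is at most $(1-\delta/2)\|\nabla q_{\Hc}(x_j)\|^2+2\zeta^2/\delta$. Also $\E\zeta^2\le32(f+1)\sigma^2/(\delta n\bar a^j)$. Applying \eqref{eq:descent} with $\alpha=|\Hc|/(NL)\in[1/(2L),1/L]$ gives
\[
\E V(x_{j+1})\le\Big(1-\frac{\delta}{4\kappa}\Big)\E V(x_j)+\frac{32(f+1)\sigma^2}{\delta^2Ln\,\bar a^j}.
\]
As $\bar a(1-\delta/(4\kappa))\le1-\delta/(8\kappa)$, induction yields
\[
\bar a^{j-1}\E V(x_j)\le V(x_1)+\frac{256(f+1)\sigma^2}{\delta^3\mu n}.
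\]
A tick $K$ in iteration $j$ satisfies $K\le2\bar a^{j+1}/(\bar a-1)\le21\kappa\bar a^{j-1}/\delta$, and the theorem follows.
\end{proof}

\section{Conclusion}
Under $2f$-redundancy, exact fault-tolerance with stochastic gradients needs no relation between $f$ and the condition number. The optimal last-iterate rate is $1/K$ when $f/(N-f)<\mu/L$, and it is \eqref{eq:rate}, in probability, otherwise. We have not determined the exact constant in $[1/2,2]$, and we do not know whether the search over committees can be avoided.

\begin{thebibliography}{99}
\bibitem{DD} A. Dutta and T. T. Doan, ``Resilient two-time-scale local stochastic gradient descent for Byzantine federated learning,'' arXiv:2409.03092, 2024.
\bibitem{GV} N. Gupta and N. H. Vaidya, ``Resilience in collaborative optimization: Redundant and independent cost functions,'' arXiv:2003.09675, 2020.
\bibitem{GDV} N. Gupta, T. T. Doan, and N. H. Vaidya, ``Byzantine fault-tolerance in federated local SGD under $2f$-redundancy,'' arXiv:2108.11769, 2021.
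\bibitem{DDR} A. Dutta, T. T. Doan, and J. H. Reed, ``Resilient federated learning under Byzantine attack in distributed nonconvex optimization with 2-$f$ redundancy,'' arXiv:2312.10189, 2023.
\bibitem{YK} S. Yu and S. Kar, ``Secure distributed optimization under gradient attacks,'' arXiv:2210.15821, 2022.
\bibitem{AGGPR} Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, and G. Rizk, ``Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity,'' in \emph{NeurIPS}, 2023.
\bibitem{GDH} R. Gaucher, A. Dieuleveut, and H. Hendrikx, ``From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity,'' arXiv:2602.03329, 2026.
\bibitem{RWL} B. Ruan, X. Wang, and Y.-F. Liu, ``Byzantine-robust distributed SGD: A unified analysis and tight error bounds,'' arXiv:2604.10179, 2026.
\bibitem{AAL} D. Alistarh, Z. Allen-Zhu, and J. Li, ``Byzantine stochastic gradient descent,'' in \emph{NeurIPS}, 2018.
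\bibitem{SPYWL} Q. Shi, J. Peng, K. Yuan, X. Wang, and Q. Ling, ``Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity,'' arXiv:2503.16337, 2025.
\bibitem{MSKDT} S. Mishra, Y. Shoukry, N. Karamchandani, S. Diggavi, and P. Tabuada, ``Secure state estimation against sensor attacks in the presence of noise,'' arXiv:1510.02462, 2015.
\bibitem{FB} M. Fu and B. R. Barmish, ``Adaptive stabilization of linear systems via switching control,'' \emph{IEEE Trans. Autom. Control}, vol. 31, 1986.
\bibitem{FS} M. P. Friedlander and M. Schmidt, ``Hybrid deterministic-stochastic methods for data fitting,'' \emph{SIAM J. Sci. Comput.}, vol. 34, 2012.
\bibitem{Page} E. S. Page, ``Continuous inspection schemes,'' \emph{Biometrika}, vol. 41, 1954.
\bibitem{GVreg} N. Gupta and N. H. Vaidya, ``Byzantine fault tolerant distributed linear regression,'' arXiv:1903.08752, 2019.
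\bibitem{Catoni} O. Catoni, ``Challenging the empirical mean and empirical variance: A deviation study,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol. 48, 2012.
\bibitem{LV} J. C. H. Lee and P. Valiant, ``Optimal sub-Gaussian mean estimation in $\mathbb R$,'' in \emph{FOCS}, 2021.
\bibitem{Delyon} B. Delyon, ``Exponential inequalities for sums of weakly dependent variables,'' \emph{Electron. J. Probab.}, vol. 14, 2009.
\bibitem{IS} Yu. I. Ingster and I. A. Suslina, \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{Spokoiny} V. G. Spokoiny, ``Adaptive hypothesis testing using wavelets,'' \emph{Ann. Statist.}, vol. 24, 1996.
\bibitem{KNS} H. Karimi, J. Nutini, and M. Schmidt, ``Linear convergence of gradient and proximal-gradient methods under the Polyak-\L ojasiewicz condition,'' in \emph{ECML PKDD}, 2016.
\end{thebibliography}

\appendix[Proofs of Lemmas \ref{lem:est}--\ref{lem:two}]

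\subsection*{Proof of Lemma \ref{lem:est}}
The function $\log(1+y+y^2/3)-y+y^2/6$ vanishes at $0$ and has derivative $y^3/(9+9y+3y^2)$. It is therefore nonnegative, which is Delyon's inequality. For $z\ge0$ and $w=1/(1+z)$, apply it at $wy$ and use $1+z\ge e^{wz}$ and $w\le1$. This gives
\begin{equation}\label{eq:elem}
1+z+y+\frac{y^2}3\ge(1+z)\Big(1+wy+\frac{w^2y^2}{3}\Big)\ge\exp\Big(w\Big(z+y-\frac{y^2}{6}\Big)\Big).
\end{equation}

Let $g$ be the true gradient and let $G=\{\|\bar X-g\|^2\le\varepsilon\sigma^2\}$. Markov's inequality gives $\Pb(G^c)\le1/(\varepsilon^2b)$. Condition on a value of $\bar X$ in $G$. The $Y_t$ are then independent with mean $g-\bar X$, and $\E\|Y_t\|^2\le(1+\varepsilon)\sigma^2=(1-\varepsilon)s^2$.

Fix $v\in\mathbb R^d$ and an integer $h\ge0$. Apply \eqref{eq:elem} with $y=\langle v,Y_t\rangle$ and $z=h\|Y_t\|^2/(bs^2)$, and use $y^2\le\|v\|^2\|Y_t\|^2$. Taking expectations and multiplying over $t$, we get
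\[
\E\exp\Big(\Big\langle v,\sum_tw_t(h)Y_t-b(g-\bar X)\Big\rangle+\frac{hQ(h)}{bs^2}-\frac{\|v\|^2}{6}Q(h)\Big)
\le\exp\Big((1-\varepsilon)h+\frac{bs^2\|v\|^2}{3}\Big).
\]
On the event $\hat h=h$, the inner product equals $b\langle v,e\rangle$ and $Q(h)\le bs^2$. On this event we also have $hQ(h)\ge(h-1)bs^2$. This is trivial for $h=0$. For $h\ge1$ it holds because $hQ(h)$ is nondecreasing in $h$ and $Q(h-1)>bs^2$. Therefore
\[
\E\big[\exp(b\langle v,e\rangle)\mathbf 1_{\{\hat h=h\}}\big]\le\exp\big(1-\varepsilon h+bs^2\|v\|^2/2\big).
\]
Sum over $h$, and then integrate over $v\sim\mathcal N\big(0,\frac{1-\varepsilon}{bs^2}I_d\big)$. The result is
\[
\E\exp\Big(\frac{(1-\varepsilon)b\|e\|^2}{2s^2}\Big)\le\frac{\exp(1)}{1-\exp(-\varepsilon)}\,\varepsilon^{-d/2}.
\]
Since $(1-\varepsilon)/(2s^2)=(1+\varepsilon)^2/c$, this proves the exponential bound. It also bounds $\E[b\|e\|^2\mathbf 1_G]$.

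Finally, $\|b^{-1}\sum_tw_t(\hat h)Y_t\|^2\le Q(\hat h)/b\le s^2$ always. Hence $\|e\|^2\le2s^2+2\|\bar X-g\|^2$, and $\E[b\|e\|^2\mathbf 1_{G^c}]\le2s^2/\varepsilon^2+2\sigma^2/\varepsilon$. \qed

\subsection*{Proof of Lemma \ref{lem:honest}}
Let $e^i_l=g^i_l-\nabla q^i(x_l)$ and $\tilde e^i_l=y^i_l-\nabla q^i(x_l)$, with means $e_l$ and $\tilde e_l$ over $\Hc$. Then $r^i_l=e^i_l-\tilde e^i_l$. Moreover, $\E\|e^i_l\|^2\le Aa^{-l}$ and $\E\|\tilde e^i_l\|^2\le\sigma^2a^{-3l/2}$. By \eqref{eq:descent} and the P\L\ condition,
\begin{equation}\label{eq:rec}
V(x_{l+1})\le\beta V(x_l)+\frac\eta2\big(\|e_l\|^2-(1-\varepsilon)\|g_l\|^2\big).
\end{equation}
Since $a\beta<1$, this gives $\E V(x_l)=\mathcal O(a^{-l})$, and then $\E\|g_l\|^2=\mathcal O(a^{-l})$. So $\sum_l\|g_l\|$ and $\sum_llV(x_l)$ are almost surely finite. The run therefore converges to a point of $\Xs$, and $\sup_jjL\dist(x_j,\Xs)^2<\infty$.

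For the first test, multiply \eqref{eq:rec} at index $t$ by $\beta^{l-t}$ and sum over $t\le l$. Using $V\ge0$, $a\beta<1$ and $\|e_t\|^2-\|r_t\|^2\le2\|e_t\|\|\tilde e_t\|$, we find
\[
a^lU_l\le\frac2\eta V(x_1)+2\sum_{t\ge1}a^t\|e_t\|\,\|\tilde e_t\| .
\]
The $t$-th term of the series has expectation $\mathcal O(a^{-t/4})$, so the right side is almost surely finite.

For the second test, let $G^i_l$ be the events of Lemma \ref{lem:est}, and put
\[
F_l=(1+\varepsilon)\sum_{i\in\Hc}b_l\|e^i_l\|^2\mathbf 1_{G^i_l}.
\]
We have $\|r^i_l\|^2\le(1+\varepsilon)\|e^i_l\|^2+(1+1/\varepsilon)\|\tilde e^i_l\|^2$. Almost surely, only finitely many $G^i_l$ fail and $\sum_la^l\|\tilde e^i_l\|^2<\infty$. Hence $\sum_l(E_l-F_l)_+<\infty$.

By Lemma \ref{lem:est} and independence across agents, $\E[\exp((1+\varepsilon)F_l/c)\mid\text{past}]\le A^N$. Choose $m_0$ with $A^N\exp(-(1+\varepsilon)m_0/c)\le1/2$. For $k\le l$, Markov's inequality gives
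\[
\Pb\Big(\sum_{t=k}^l(F_t-m_0)>c\log l\Big)\le2^{-(l-k+1)}\,l^{-1-\varepsilon}.
\]
These probabilities are summable over all pairs $k\le l$. By the Borel--Cantelli lemma,
\[
M:=\sup_{k\le l}\Big(\sum_{t=k}^l(E_t-m_0)-c\log l\Big)_+<\infty\qquad\text{almost surely.}
\]
Now $C_l=\max\{0,\ \max_{k\le l}\sum_{t=k}^l(E_t-m)\}$, so the second test always holds when $m\ge m_0+M$. Take $m^\star$ to be the largest of the three finite bounds obtained. \qed

\subsection*{Proof of Lemma \ref{lem:pass}}
The second test in \eqref{eq:T12} implies $\sum_{t=k}^lE_t\le(l-k+1)m+c\log l$ for all $k\le l$. Since $\gamma^{|l-j|}=(1-\gamma)\sum_{h\ge|l-j|}\gamma^h$, it follows that
\[
\sum_l\gamma^{|l-j|}E_l\le(1-\gamma)\sum_{h\ge0}\gamma^h\big((2h+1)m+c\log(j+h)\big).
\]
With $\log(j+h)\le\log j+h$, this proves \eqref{eq:energy}. In particular, $R_j<\infty$.

Fix $j$ and let $w_l=a^l\gamma^{|l-j|}$. Then $\beta w_{l+1}=w_l$ for $l<j$, and $\beta w_{l+1}=\gamma^2w_l$ for $l\ge j$. Thus $0\le w_l-\beta w_{l+1}\le w_l$. Summation by parts and the first test give, for every $J$,
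\[
\sum_{l\le J}w_l\big((1-\varepsilon)\|g_l\|^2-\|r_l\|^2\big)=\sum_{l<J}(w_l-\beta w_{l+1})U_l+w_JU_J\le\frac{2m}{1-\gamma}.
\]
Hence $(1-\varepsilon)\sum_lw_l\|g_l\|^2\le R_j+2m/(1-\gamma)$.

Put $u=\mu\eta\le\varepsilon$. Then $a\gamma-1=u(1-u-u^2)\ge u(1-2\varepsilon)>0$, so
\[
\sum_{l\ge j}\frac1{w_l}=a^{-j}\frac{a\gamma}{a\gamma-1}\le\frac{a^{1-j}}{\mu\eta(1-2\varepsilon)}.
\]
By the Cauchy--Schwarz inequality,
\[
\Big(\eta\sum_{l\ge j}\|g_l\|\Big)^2\le\frac{a^{1-j}\eta}{\mu(1-\varepsilon)(1-2\varepsilon)}\Big(R_j+\frac{2m}{1-\gamma}\Big).
\]
By \eqref{eq:step}, the iterates therefore converge, and \eqref{eq:motion} holds. \qed

\subsection*{Proof of Lemma \ref{lem:two}}
Call $\theta$ good if $\theta$ and $\theta+D$ lie in the same half-open dyadic interval of length $2^{-(j-1)}$. Good points have measure $1-2^{j-1}D\ge0.95$. For a good $\theta$, compare the instances $(\theta,+)$ and $(\theta+D,-)$ up to tick $K$.

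During $(K_0,K]$, the samples of $\mathcal G_-$ come from the quadratic centered at $\theta$ and those of $\mathcal G_+$ from the quadratic centered at $\theta+D$. This is true in both instances. During the first $K_0$ ticks, the means of the samples of these $2f$ agents differ by $\lambda D$ between the instances. For the agents of $\mathcal M$, the means differ by at most $2\sum_{l\ge j}\rho_l\le4\rho_j$ at every query point.

By the chain rule, the Kullback--Leibler divergence between the two laws of all queries and samples is at most
\[
2fK_0\frac{\lambda^2D^2}{2\sigma^2}+NK\frac{16\rho_j^2}{2\sigma^2}\le\frac1{50}.
\]
By Pinsker's inequality, their total variation distance is at most $0.1$. All agents follow the protocol, so the same bound holds for the two laws of $\hat x_K$. No point is at distance less than $D/2$ from both $\theta$ and $\theta+D$. The two error probabilities therefore sum to at least $0.9$. Averaging over $\omega$ and $\theta$ gives an error probability of at least $\frac12\cdot0.95\cdot0.9>2/5$. \qed

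\end{document}
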